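\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage[utf8]{inputenc}

\newtheorem{defn}{Definition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{ass}[defn]{Assumption}
\newtheorem{rem}[defn]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hV}{\hat V}
\newcommand{\hJ}{\hat J}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf A short proof of near-optimal performance of stochastic
economic MPC under uniform turnpike bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the closed-loop performance estimate of
Schie{\ss}l, Ou, Faulwasser, Baumann and Gr\"une for stochastic economic
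MPC. Like the original proof, it assumes optimal operation, existence of
optimal controls, continuity of the value functions at the turnpike, and
turnpike bounds that are uniform along the closed loop. A chain of three
inequalities replaces the original lemmas and gives an error term at most
half as large. An example shows that the uniformity, which is implicit in
the original paper, cannot be omitted.
\end{abstract}

\section{INTRODUCTION}

Model Predictive Control (MPC) replaces an infinite-horizon problem by a
sequence of finite-horizon ones, and performance estimates quantify what is
lost in doing so. For stochastic economic MPC without terminal conditions,
Schie{\ss}l et al.\ \cite[Theorem~17]{S24} bound the expected loss over $K$
steps by $K\delta(N)$, where $\delta(N)\to0$ as the prediction horizon $N$
grows. Their proof adapts that of Gr\"une and Pirkelmann \cite{GP17} for
deterministic time-varying systems; see \cite{G16} for the time-invariant
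theory. It compares four optimal trajectories, two from the current state
and two from its successor, by means of three lemmas with two-sided
remainder estimates. Later work applies the result to risk-averse costs
\cite{S25a} and derives stability and performance bounds from stochastic
dissipativity \cite{S25b}.

In this note we observe that the two trajectories from the successor state
are not needed. The infinite-horizon loss caused by the first move of a
control sequence is at most the loss caused by its first $M$ moves. The
latter is small if, at time $M$, both the MPC prediction and an
infinite-horizon optimal trajectory are near the turnpike. Under the
optimal operation, existence, continuity and uniform turnpike hypotheses
used in \cite{S24}, this yields
\begin{itemize}
\item the estimate of \cite[Theorem~17]{S24}, with at most half the error
term, directly from dynamic programming;
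\item the overtaking and averaged estimates of
\cite[Corollary~18 and Theorem~20]{S24}.
\end{itemize}
No result of \cite{S24} is used in our proofs.

The uniformity requires a comment. In \cite[Definition~2]{S24} the turnpike
bounds may depend on the initial state, but the proof of
\cite[Theorem~17]{S24} applies a single pair of bounds at all closed-loop
states. The same authors make this hypothesis explicit in
\cite[Definition~10 and Assumption~16]{S25a}. We also state it explicitly,
and we show that the theorem is false without it.

The ingredients of our argument are known. Exchanging two controls at a
common turnpike time is a step in \cite[Lemma~3]{GP17} and
\cite[Lemma~16]{S24}. Bounding the loss of a greedy or multistep lookahead
decision by the error in its terminal value function is standard in
approximate dynamic programming \cite{SY94,B19}; see \cite[Lemma~2]{HW26}
for a recent undiscounted one-step version. Our contribution is the
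shortcut obtained by combining the two.

Section~\ref{sec:2} collects the setting and the hypotheses, and
Section~\ref{sec:3} describes the MPC scheme. The estimates are proved in
Section~\ref{sec:4}. Section~\ref{sec:5} gives the example on uniformity,
and Section~\ref{sec:6} summarizes.

\section{SETTING AND PRELIMINARIES}\label{sec:2}

\subsection{Problem formulation}

Let $\X,\U,\W$ be Borel spaces and let $f:\X\times\U\times\W\to\X$ be
continuous. The system is
\[
X(k+1)=f(X(k),U(k),W(k)),\qquad X(0)=X,
\]
where the noise is i.i.d.\ and independent of the random initial state $X$.
A control sequence $\bU$ is admissible if each $U(k)$ is a measurable
function of $X(0),\dots,X(k)$. We write $\U^N(X)$ for the admissible
sequences of length $N\in\N\cup\{\infty\}$ and $X_\bU(k,X)$ for the
solution. A problem restarted at time $k$ is driven by
$W(k),W(k+1),\dots$.

The stage cost is $\ell(X,U):=\mathbb E[g(X,U)]$, with $g$ continuous and
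bounded below. Let $\XX$ be the set of initial states from which some
$\bU\in\U^\infty(X)$ keeps every stage cost finite.

We fix a stationary pair $(\mathbf X^s,\bU^s)$, that is, an admissible
solution for which the law of $(X^s(k),U^s(k))$ does not depend on $k$. Its
stage cost $\ell^s$ is assumed finite, and we write $X^s:=X^s(0)$. With the
shifted cost $\hat\ell:=\ell-\ell^s$, put
\begin{align*}
\hJ_N(X,\bU)&:=\sum_{k=0}^{N-1}\hat\ell(X_\bU(k,X),U(k)),\\
\hJ_\infty(X,\bU)&:=\liminf_{N\to\infty}\hJ_N(X,\bU),\\
\hV_N(X)&:=\inf_{\bU\in\U^N(X)}\hJ_N(X,\bU),\quad N\in\N\cup\{\infty\},
\end{align*}
and $\hV_0:=0$. Minimizers are denoted by $\bU_N^*$. On finite horizons the
shift does not change them.

\subsection{Turnpike property and standing assumptions}

Fix a metric $d_D$ on the probability measures on $\X$ and abbreviate
$d(X):=d_D(P_X,P_{X^s})$, where $P_X$ is the law of $X$. Let $\mathcal L$
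be the class of continuous nonincreasing functions on $[0,\infty)$ that
tend to zero. (If strict decrease is wanted, add $1/(1+t)$.) Let
$\mathcal K_\infty$ be the class of continuous, strictly increasing,
unbounded functions on $[0,\infty)$ that vanish at zero.

\begin{defn}[Turnpike bounds]\label{def:tp}
Functions $\vartheta,\vartheta_\infty\in\mathcal L$ are turnpike bounds at
$X\in\XX$ if, for all $N,L\in\N$ and all optimal controls $\bU_N^*$ and
$\bU_\infty^*$ at $X$,
\begin{itemize}
\item[(i)] $d(X_{\bU_N^*}(k,X))>\vartheta(L)$ for at most $L$ indices
$k\in\{0,\dots,N\}$;
\item[(ii)] $d(X_{\bU_\infty^*}(k,X))>\vartheta_\infty(L)$ for at most $L$
indices $k\in\N_0$.
\end{itemize}
They are uniform on $\XX_0\subseteq\XX$ if they are turnpike bounds at
every $X\in\XX_0$.
\end{defn}

The following is \cite[Assumption~12]{S24}, together with the existence of
optimal controls, which is used throughout that paper.

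\begin{ass}\label{ass}\hfill
\begin{itemize}
\item[(i)] \emph{Optimal operation.} $\hJ_\infty(X,\bU)\ge0$ for all $X$
and all $\bU\in\U^\infty(X)$.
\item[(ii)] \emph{Turnpike.} At each $X\in\XX$ there exist turnpike bounds,
and optimal controls for all $N\in\N\cup\{\infty\}$.
\item[(iii)] \emph{Continuity.} There is $\eps>0$ such that, whenever
$d(X)<\eps$ and $N\in\N$,
\begin{align*}
|\hV_N(X)-\hV_N(X^s)|&\le\gamma_V(N,d(X)),\\
|\hV_\infty(X)-\hV_\infty(X^s)|&\le\gamma_{V_\infty}(d(X)).
\end{align*}
Here $\gamma_{V_\infty}\in\mathcal K_\infty$, and
$\gamma_V:[0,\infty)^2\to[0,\infty)$ is nonincreasing in its first argument
and nondecreasing in its second, with $\gamma_V(N,r)\to0$ as
$(N,r)\to(\infty,0)$.
\end{itemize}
\end{ass}

Since $\bU^s$ has zero shifted cost, (i) gives $\hV_\infty\ge0$ and
$\hV_\infty(X^s)=0$.

\subsection{Dynamic programming}

Our only tool is Bellman's principle, in the following form.

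\begin{thm}[Dynamic programming]\label{thm:dp}
Let Assumption~\ref{ass} hold, let $X\in\XX$ and $n\in\N\cup\{\infty\}$,
and let $\bU$ be admissible. For integers $k\ge0$ exceeding neither $n$ nor
the length of $\bU$, the quantity
\begin{equation}\label{eq:dp}
\hJ_k(X,\bU)+\hV_{n-k}(X_\bU(k,X))
\end{equation}
is nondecreasing in $k$ and equals $\hV_n(X)$ at $k=0$. It is constant if
$\bU$ is optimal on horizon $n$.
\end{thm}

\begin{proof}
The quantity \eqref{eq:dp} is the infimum of $\hJ_n(X,\cdot)$ over the
admissible controls that begin with $U(0),\dots,U(k-1)$. These sets shrink
as $k$ grows, and if $\bU$ is optimal then each of them contains the
minimizer $\bU$.
\end{proof}

The first sentence of this proof is the usual splitting of a control into
an initial piece and a tail. Dynamic programming is taken as known in
\cite{S24}. For completeness, the Appendix checks the splitting for
history-dependent controls.

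\section{THE STOCHASTIC MPC ALGORITHM}\label{sec:3}

We study \cite[Algorithm~1]{S24}. At the current state $X$, the scheme
chooses any optimal $\bU_N^*\in\U^N(X)$, applies $\mu_N(X):=U_N^*(0)$, and
repeats from the successor state. The closed-loop states are denoted by
$X_{\mu_N}(k,X)$, and
\[
\hJ_K^{cl}(X,\mu_N):=\sum_{k=0}^{K-1}
\hat\ell\bigl(X_{\mu_N}(k,X),\mu_N(X_{\mu_N}(k,X))\bigr).
\]
The sums $J_K$ and $J_K^{cl}$ are defined in the same way with $\ell$ in
place of $\hat\ell$. Our estimates hold for every choice of minimizers.
Their transfer to the scheme that uses only measured realizations is a
separate matter, treated in \cite[Corollary~7]{S24}.

\section{PERFORMANCE ESTIMATES}\label{sec:4}

\subsection{Non-average performance}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\vartheta,\vartheta_\infty$ be
turnpike bounds that are uniform on $\XX_0\subseteq\XX$. Then there are
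$\delta\in\mathcal L$ and $N_0\in\N$ such that
\begin{equation}\label{eq:main}
\hJ_K^{cl}(X,\mu_N)+\hV_\infty(X_{\mu_N}(K,X))\le\hV_\infty(X)+K\delta(N)
\end{equation}
for all $N\ge N_0$, all $K\in\N$, and every closed loop whose states at
times $0,\dots,K-1$ lie in $\XX_0$. All terms in \eqref{eq:main} are
finite. If $\XX_0=\XX$, every closed loop starting in $\XX$ qualifies. With
$L:=\lfloor(N-2)/4\rfloor$, one can take
\begin{equation}\label{eq:delta}
\begin{split}
\delta(N)={}&\gamma_V(\tfrac N2,\vartheta(L))
+\gamma_V(\tfrac N2,\vartheta_\infty(L))\\
&+\gamma_{V_\infty}(\vartheta(L)).
\end{split}
\end{equation}
\end{thm}

\begin{proof}
Choose $N_0\ge6$ so that $\vartheta(L),\vartheta_\infty(L)<\eps$ for
$N\ge N_0$. The sequence \eqref{eq:delta} is nonincreasing and tends to
zero, so it extends to a function in $\mathcal L$.

Fix $N\ge N_0$ and $X\in\XX_0$. Let $Y$ be the trajectory from $X$ under
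the control $\bU_N^*$ chosen by the scheme, and let $Z$ be the trajectory
from $X$ under some $\bU_\infty^*$. Each has at most $L$ exceptional times,
so some $M\in\{1,\dots,2L+1\}$ satisfies
\begin{equation}\label{eq:M}
d(Y(M))\le\vartheta(L),\qquad d(Z(M))\le\vartheta_\infty(L).
\end{equation}
Note that $M\le N/2$. We claim that
\begin{align}
&\hat\ell(X,\mu_N(X))+\hV_\infty(Y(1))\notag\\
&\quad\le\hJ_M(X,\bU_N^*)+\hV_\infty(Y(M))\label{eq:a}\\
&\quad\le\hJ_M(X,\bU_\infty^*)+\hV_\infty(Y(M))\notag\\
&\qquad\quad+\bigl[\hV_{N-M}(Z(M))-\hV_{N-M}(Y(M))\bigr]\label{eq:b}\\
&\quad\le\hV_\infty(X)+\delta(N).\label{eq:c}
\end{align}

Inequality \eqref{eq:a} is the monotonicity in Theorem~\ref{thm:dp} for
$n=\infty$ and the control $\bU_N^*$, from $k=1$ to $k=M$.

Inequality \eqref{eq:b} is Theorem~\ref{thm:dp} for $n=N$ and $k=M$: the
quantity \eqref{eq:dp} equals $\hV_N(X)$ for $\bU_N^*$ and is at least
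$\hV_N(X)$ for $\bU_\infty^*$.

For \eqref{eq:c}, Theorem~\ref{thm:dp} and $\hV_\infty\ge0$ give
$\hJ_M(X,\bU_\infty^*)\le\hV_\infty(X)$. By \eqref{eq:M} and continuity,
$\hV_\infty(Y(M))$ is at most the last term of \eqref{eq:delta}. Comparing
both values in the bracket with the finite number $\hV_{N-M}(X^s)$ bounds
the bracket by the other two terms.

The right side of \eqref{eq:a} is finite, because $\hV_N(X)<\infty$ and
$d(Y(M))<\eps$. The left side is at least $\hV_\infty(X)$ by
Theorem~\ref{thm:dp}. Hence $\hV_\infty(X)$, $\hat\ell(X,\mu_N(X))$ and
$\hV_\infty(Y(1))$ are finite, and in particular $Y(1)\in\XX$. Since $Y(1)$
is the closed-loop successor of $X$, we may apply the chain at the
closed-loop states at times $0,\dots,K-1$. The sum telescopes to
\eqref{eq:main}.
\end{proof}

\begin{rem}
The saving comes from \eqref{eq:a}, which bounds the value at the successor
along the prediction that has already been computed. The error term in
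\cite{S24} contains each of the three terms of \eqref{eq:delta} with a
factor two, evaluated at $\lfloor N/2\rfloor\le N/2$ and
$\lfloor(N-1)/8\rfloor\le L$, plus a further nonnegative term. Thus
\eqref{eq:delta} is at most half of it.
\end{rem}

For the unshifted cost we obtain approximate overtaking optimality.

\begin{cor}\label{cor:over}
Under the hypotheses of Theorem~\ref{thm:main}, let $N\ge N_0$ and let the
closed loop from $X$ remain in $\XX_0$. Then every $\bU\in\U^\infty(X)$
satisfies
\[
\liminf_{K\to\infty}
\bigl(J_K(X,\bU)-J_K^{cl}(X,\mu_N)+K\delta(N)\bigr)\ge0.
\]
\end{cor}

\begin{proof}
From \eqref{eq:main} and $\hV_\infty\ge0$ we get
\begin{equation}\label{eq:drop}
\hJ_K^{cl}(X,\mu_N)\le\hV_\infty(X)+K\delta(N).
\end{equation}
The shifts cancel in the difference of the two costs. The expression in
parentheses is therefore at least $\hJ_K(X,\bU)-\hV_\infty(X)$, whose lower
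limit is nonnegative by the definition of $\hV_\infty$.
\end{proof}

\subsection{Average performance}

\begin{thm}\label{thm:avg}
Under the hypotheses of Corollary~\ref{cor:over},
\[
\limsup_{K\to\infty}\frac1K J_K^{cl}(X,\mu_N)\le\ell^s+\delta(N).
\]
\end{thm}

\begin{proof}
Divide \eqref{eq:drop} by $K$ and use $\hV_\infty(X)<\infty$.
\end{proof}

\section{AN EXAMPLE ON UNIFORMITY}\label{sec:5}

This section is not needed for the proofs above. It shows that
Assumption~\ref{ass} alone, with turnpike bounds depending on the initial
state, does not imply \eqref{eq:main} for any $\delta\in\mathcal L$.

Take the discrete spaces $\X=\{0\}\cup\{(n,j)\in\N^2:j\le n\}$, $\U=\N_0$
and $\W=\N$, with $\Prob(W(k)=n)=2^{-n}$. The dynamics and costs are as
follows.
\begin{itemize}
\item At $0$ the cost is zero. The next state is $(u,1)$ if $w=u$, and $0$
otherwise.
\item At $(n,1)$ the control $u=0$ \emph{waits}: the state is unchanged and
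the cost is $1$.
\item In all other cases the state \emph{advances}: from $(n,j)$ to
$(n,j+1)$ at cost $0$ if $j<n$, and from $(n,n)$ to $0$ at cost $2$.
\end{itemize}
We use the stationary pair $(0,0)$ and the total variation metric, so that
$\ell^s=0$ and $d(X)=\Prob(X\ne0)$.

\emph{Assumption~\ref{ass} holds.} Part (i) follows from $g\ge0$. Advancing
to $0$ and staying there shows that $0\le\hV_N(X)\le2d(X)$ for all
$N\le\infty$, which gives (iii).

For (ii), note that the motion before the first visit to $0$ is
deterministic and has integer cost. A control is therefore optimal exactly
if, almost surely, it minimizes this cost and incurs none afterwards. Such
controls exist. An optimal path from $(n,j)$ waits at most twice, so it
reaches $0$ by time $n+2$ unless the horizon ends first. A jump from $0$ to
$(u,1)$ in step $i$ forces a positive cost by step $i+u$. Hence an optimal
control at state $0$ in step $i$ almost surely has $u=0$ or $u\ge N-i$, and
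a jump has probability at most $2^{-(N-i)}$. Let $\nu$ be the first
coordinate of $X$, with $\nu=0$ if $X=0$. Summing over $i<k$ gives
\[
d(X_{\bU_N^*}(k,X))\le\Prob(\nu+2>k)+2^{-(N-k)},
\]
where the last term is absent for $N=\infty$. Discarding the first and the
last $a:=\lfloor L/2\rfloor$ indices yields the turnpike bounds
$\vartheta(L)=\vartheta_\infty(L)=\Prob(\nu+2>a)+2^{-a}$ at $X$.

\emph{The estimate fails.} On horizon $N$, advancing at once from $(N,1)$
costs $2$, whereas waiting once and then advancing costs $1$. The closed
loop from $(N,1)$ therefore waits forever, and \eqref{eq:main} forces
$\delta(N)\ge1$ for every $N$ to which it applies.

Allowing $\delta$ to depend on the initial state does not help. At $0$ the
first move $u=N$ is optimal on horizon $N$, since $N-1$ advances from
$(N,1)$ are free. With this choice, the closed loop from $X=0$ has stage
cost $1-(1-2^{-N})^k$ at time $k$. Hence
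$\hJ_K^{cl}(0,\mu_N)\ge K-2^N$, and letting $K\to\infty$ in
\eqref{eq:main} again forces $\delta(N)\ge1$.

\section{CONCLUSION}\label{sec:6}

Under Assumption~\ref{ass} and turnpike bounds that are uniform along the
closed loop, near optimality of stochastic economic MPC follows from one
comparison of two optimal trajectories at a common turnpike time. The
overtaking and averaged estimates are immediate consequences. The example
shows that state-dependent turnpike bounds are not sufficient.

\section*{APPENDIX}

We verify that \eqref{eq:dp} is the infimum of $\hJ_n(X,\cdot)$ over the
admissible controls beginning with $U(0),\dots,U(k-1)$, for $k\ge1$. Put
$Y:=X_\bU(k,X)$. Any control in $\U^{n-k}(Y)$ can be appended to this
initial piece, so the infimum is at most \eqref{eq:dp}. In particular,
\begin{equation}\label{eq:concat}
\hV_n(X)\le\hJ_k(X,\bU)+\hV_{n-k}(Y).
\end{equation}

Conversely, take any admissible continuation and let $T_m$ be its shifted
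cost over steps $k,\dots,k+m-1$. The continuation may depend on the history
$H:=(X(0),\dots,X(k-1))$. On Borel spaces, conditional laws exist and can
be represented by randomization \cite{K21}: there is a measurable
$\varphi:\X\times[0,1]\to\X^k$ such that $\varphi(y,\cdot)$ maps Lebesgue
measure to the conditional law of $H$ given $Y=y$. Substituting
$\varphi(Y,t)$ for $H$ in the continuation defines a control
$\bU^t\in\U^{n-k}(Y)$. The noise from time $k$ on is independent of
$(H,Y)$, and $g$ is bounded below, so Tonelli's theorem gives
\[
T_m=\int_0^1\hJ_m(Y,\bU^t)\,dt\ge\hV_m(Y).
\]
This settles the case $n<\infty$.

For $n=\infty$ we need $\liminf_m T_m\ge\hV_\infty(Y)$. We may assume that
all $T_m$ are finite. Then almost every $\bU^t$ has finite stage costs, so
$Y\in\XX$. Fatou's lemma gives the claim once we know that
$\inf_m\hV_m(Y)>-\infty$. To see this, take $c\ge0$ with $\hat\ell\ge-c$, a
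turnpike bound $\vartheta$ at $Y$, and $L$ with $\vartheta(L)<\eps$. For
$m\ge L$, an optimal trajectory from $Y$ on horizon $m$ satisfies $d<\eps$
at some time $j\in\{m-L,\dots,m\}$. By \eqref{eq:concat} applied at $Y$,
and by continuity,
\[
0\le\hV_\infty(Y)\le\hJ_j(Y,\bU_m^*)+\gamma_{V_\infty}(\eps).
\]
Hence $\hV_m(Y)\ge-\gamma_{V_\infty}(\eps)-cL$. This bound is trivial for
$m<L$, which completes the proof.

\end{document}
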